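# How Many Direct Causes Can Be Detected in the Presence of Unmeasured Variables?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence relations sometimes prove that one measured variable directly causes another, whatever latent variables are acting. I determine how much can be proved in this way, assuming acyclicity, the Markov and faithfulness conditions, and no selection bias. Among $n$ measured variables, the largest possible number of detectable direct causal relations is $\binom n2-\frac32n+O(\sqrt n)$. The triangle-free criterion of Spirtes (1991) applies to at most $n^2/4$ edges.

The best systems must actually be confounded. Suppose each variable is to have all but at most $k\ge2$ of its predecessors as detectable direct causes. Then the least possible number of confounded variables is $\alpha_k(n)+O(k)$, where $\alpha_2=\lceil\log_2\rceil$, $\alpha_3=\log^*$, and so on through the inverse Ackermann hierarchy. If no variable is confounded, the least possible $k$ is, for large $n$, within 2 of the inverse Ackermann function of $n$.

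## 1 Introduction

An investigator who infers causes from conditional independence relations pays for each conclusion with missing edges. If every pair of variables is adjacent, there are no independencies and nothing can be inferred. The price is higher when unmeasured common causes cannot be ruled out.

Spirtes (1991, Theorem 3) gave one of the first conditions under which an inference survives such common causes. An edge $X\to Z$ of the pattern shows that $X$ causes $Z$, provided that some edge has an arrowhead at $X$ and no triangle contains $X$ and $Z$. He also showed that the condition on triangles cannot simply be dropped. By Mantel's theorem, at most $n^2/4$ edges of a graph on $n$ vertices lie in no triangle. So about half of all pairs are beyond the reach of this criterion, even in the most favorable system. How much of this price must every criterion pay?

Later work describes what can be inferred in a given system. Zhang (2008a) gave complete rules for orienting edges, and Zhang (2008b) characterized the edges of a maximal ancestral graph that cannot conceal a common cause. Borboudakis, Triantafillou and Tsamardinos (2012) and Mooij and Claassen (2020) gave conditions under which an edge must be a direct cause. Jahn, Eberhardt and Schulman (2025) bounded the size of equivalence classes of random graphs from below. I know of no earlier result on the best case over all systems.

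I will prove in Theorem 1 that the unavoidable price is about $3n/2$ pairs, and that it can be this low only if about half the variables, or more, really are confounded. Theorem 2 gives the trade-off between confounding and the price paid by each single variable. Theorem 3 shows that without confounding this price is unbounded, but grows only like the inverse Ackermann function. The results concern acyclic systems without selection bias, and inferences from conditional independence under the Markov and faithfulness conditions. All proofs are in the Appendix.

## 2 Results

A **causal graph** is a directed acyclic graph on a set **O** of $n$ measured variables together with any finite number of latent variables. Two causal graphs are **equivalent** if they have the same d-separation relations among the members of **O**. Under the Markov and faithfulness conditions, conditional independence relations determine the causal graph up to equivalence, and no further.

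For measured $x$ and $y$, I will say that $x$ is a **direct cause** of $y$, written $x\to y$, if some directed path from $x$ to $y$ has only latent interior vertices. I will write $x\leftrightarrow y$ if some latent variable has such paths to both. A measured variable is **confounded** if it is an endpoint of some $\leftrightarrow$ edge.

The relation $x\to y$ is **detectable** in $G$ if it holds in every causal graph equivalent to $G$. Where I restrict the confounding in $G$, the restriction describes the true system. The investigator does not know it, so the equivalent graphs remain unrestricted.

Let $D(G)$ be the number of unordered pairs of measured variables in which neither is a detectable direct cause of the other.

**Theorem 1:** If $G$ has $n$ measured variables, of which at most $m$ are confounded, then
$$D(G)\ \ge\ \max\{\tfrac32n,\ 2n-m\}-O(\sqrt n),$$
with an absolute implied constant. Conversely, if $\max\{5,\log_2n\}\le m\le n/2$, then some such $G$ has $D(G)\le 2n-m-3$.

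Taking $m=\lfloor n/2\rfloor$ shows that the maximum number of detectable direct causal relations is $\binom n2-\frac32n+O(\sqrt n)$. With no confounding it is at most $\binom n2-2n+O(\sqrt n)$.

The examples begin with the graph $B_m$ of Figure 1, in which each $\leftrightarrow$ stands for a separate latent parent.

```
bidirected path:   4 <-> 3 <-> 2 <-> 1 <-> 5 <-> 6 <-> ... <-> m

directed edges:    2 -> 4,   2 -> 5,   4 -> 5,
                   i -> j  for j >= 6 and every i < j other than 4 and j-1
```

**Figure 1:** The graph $B_m$ on the vertices $1,\dots,m$, for $m\ge5$.

For $n=2m$, add vertices $z_1,\dots,z_m$ in order, making $z_i$ a child of every earlier vertex except $i$. Every directed edge of the resulting graph is detectable. Any two vertices have a common neighbor, so the triangle-free criterion applies to no edge.

Confounding helps for the following reason. Without it, a missing edge between $c$ and $y$ can show that $x\to y$ is unconfounded only if $c$ is a parent of $x$. A chain of bidirected edges carries the same evidence to variables that precede $c$.

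Next consider the price paid by a single variable. Number the measured variables $1,\dots,n$ so that causes precede their effects. The **deficit** of $y$ is the number of $x<y$ that are not detectable direct causes of $y$. Thus $D(G)$ is the sum of the deficits. A graph has **deficit at most $k$** if, in some such numbering, every variable does. By Theorem 1, deficit at most 1 is impossible for large $n$.

Write $f^{(u)}$ for the $u$-fold iterate of $f$. The Ackermann hierarchy and its inverses are
$$A_1(u)=2u,\qquad A_{k+1}(u)=A_k^{(u)}(1),\qquad \alpha_k(n)=\min\{u:A_k(u)\ge n\}.$$
Thus $A_2(u)=2^u$, and $A_3(u)$ is a tower of $u$ twos.

**Theorem 2:** Let $k\ge2$. If a causal graph with $n$ measured variables, at most $m$ of them confounded, has deficit at most $k$, then $n<A_k(m+2k+5)$. Conversely, such a graph exists whenever $5\le m\le n\le A_k(m)$.

**Corollary 1:** For $k\ge2$ and $n\ge5$, the least number of confounded variables in a graph with $n$ measured variables and deficit at most $k$ lies between $\alpha_k(n)-2k-5$ and $\max\{5,\alpha_k(n)\}$.

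So deficit 2 takes $\log_2n+O(1)$ confounded variables, and deficit 3 takes $\log^*n+O(1)$. Each further unit of deficit moves one level along the hierarchy. In all the examples, each relation $x\to y$ that is shown to be detectable is also free of an edge $x\leftrightarrow y$ in every equivalent graph.

## 3 Can Confounding Be Dispensed With?

Suppose that the true system has no confounded variables. If the investigator may assume that there are no latent variables, one missing edge per variable is enough. Arrange the variables in consecutive pairs, omit the edge inside each pair, and include all other forward edges. Every edge then belongs to an unshielded collider, so the whole graph is identified.

If the investigator may not assume this, no constant is enough. Let $\alpha(n)=\min\{k:A_k(3)\ge n\}$ be the inverse Ackermann function.

**Theorem 3:** For $n\ge512$, let $\kappa(n)$ be the least $k$ such that some causal graph with $n$ measured variables and no confounded variables has deficit at most $k$. Then
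$$\alpha(n)-2\ \le\ \kappa(n)\ \le\ \alpha(n)+2 .$$

For each $k$, then, there is a largest unconfounded system of deficit at most $k$. Its size is not bounded by any primitive recursive function of $k$. Deficit 6 allows 65,536 variables, and deficit 7 allows a tower of 65,536 twos.

I have not closed the $O(\sqrt n)$ gap in Theorem 1, or found the least value of $D(G)$ when there is no confounding. The lower bounds also make no claim about methods that use information beyond conditional independence, such as a parametric form.

## 4 Appendix

The relations $\to$ and $\leftrightarrow$ form a **mixed graph** on **O** with no directed cycles. It determines the d-separation relations on **O**. Every such mixed graph arises from a causal graph, by supplying one latent parent for each bidirected edge (see Richardson 2003). I will work with mixed graphs.

An interior vertex of a path is a **collider** if both of its edges on the path have arrowheads at it. A path is **inducing** if every interior vertex is a collider and an ancestor of an endpoint. A single edge is an inducing path.

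A mixed graph is a **maximal ancestral graph** (MAG) if no bidirected edge joins a vertex to one of its ancestors and no inducing path joins nonadjacent vertices. A **district** is a connected component of the bidirected edges, possibly a single vertex.

In a MAG, a path $c,v_1,\dots,v_j,s,y$ with $j\ge1$ is **discriminating** for $s$ if $c$ is not adjacent to $y$ and each $v_i$ is a collider and a parent of $y$. A vertex $c\ne y$ is a **witness** for an edge $x\to y$ if $c$ is not adjacent to $y$ and there is a path from $c$, ending with an arrowhead at $x$, whose interior vertices are colliders and parents of $y$. An edge with a witness is **visible** (Zhang 2008b).

I will use three published facts.

**Fact 1** (Richardson and Spirtes 2002): Every mixed graph $H$ is equivalent to a MAG with the same ancestor relations, called the MAG of $H$. Two vertices are adjacent in it if and only if an inducing path joins them in $H$. The edge is directed from ancestor to descendant if the two are so related, and is bidirected otherwise.

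**Fact 2** (Spirtes and Richardson 1997): Equivalent MAGs have the same adjacencies and the same unshielded colliders. If a path is discriminating for $s$ in both, then $s$ is a collider on it in both or in neither.

**Fact 3** (Zhang 2008b, Lemma 9): If $x$ is an ancestor of $y$ in $H$, and $x\leftrightarrow y$ is in $H$, then $x\to y$ is an invisible edge of the MAG of $H$.

Suppose $x\leftrightarrow y$ is in the MAG of $H$. An inducing path from $x$ to $y$ in $H$ must begin with a bidirected edge, since neither endpoint is an ancestor of the other. So passing to the MAG creates no new confounded variables. In the lower bounds I may therefore assume that $G$ is a MAG. Every detectable relation is then one of its directed edges.

### Detectable and undetectable edges

The first lemma extends Zhang's observation that an invisible edge can conceal a common cause (2008b, Lemma 10). It and Lemma 2 are close to the criteria for direct causes cited in Section 1.

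**Lemma 1:** Let $G$ be a MAG containing $p\to x\to y$, with $x\to y$ invisible. Then $p\to y$ is an edge of $G$ and is not detectable.

**Proof.** Since $p$ is not a witness, it is adjacent to $y$. Since it is an ancestor of $y$, the edge is $p\to y$. Form $H$ by deleting this edge and adding $x\leftrightarrow y$. Ancestor relations are unchanged. I will show that the MAG of $H$ is $G$, which proves the lemma.

Every adjacent pair of $G$ is joined by an inducing path in $H$. For $p$ and $y$, the path is $p\to x\leftrightarrow y$.

Conversely, consider an inducing path in $H$ from $a$ to $b$. It suffices to find one in $G$. We may assume that the path uses $x\leftrightarrow y$ and reaches $x$ first. If $a=x$, replace that edge by $x\to y$.

Otherwise, go back from $x$ to the first vertex $u$ that either equals $a$ or is not a parent of $y$ in $G$. Then $u$ is adjacent to $y$ in $G$, since otherwise it would be a witness for $x\to y$. The edge from $u$ to the next vertex of the path has an arrowhead at a parent of $y$, so $G$ cannot contain $y\to u$. Hence the edge between $u$ and $y$ has an arrowhead at $y$, and it is bidirected if $u\ne a$. Substituting it for the subpath from $u$ to $y$ gives an inducing path in $G$. ∎

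**Lemma 2:** Suppose that all directed edges into $y$ in the MAG of $H$ are visible. Then for each such edge $x\to y$, the graph $H$ contains $x\to y$ and does not contain $x\leftrightarrow y$.

**Proof.** By Fact 3, no bidirected edge of $H$ joins $y$ to one of its ancestors. Every vertex on an inducing path from $x$ to $y$ is an ancestor of $y$, so the last edge of the path has the form $z\to y$. Thus $z$ is not a collider, and so $z=x$. ∎

Call an arrowhead or an edge of a MAG **fixed** if it appears in every equivalent MAG.

**Lemma 3:** In a MAG:

(a) The two arrowheads of an unshielded collider are fixed.

(b) Let $c,v_1,\dots,v_j$ be a witnessing path for $v_j\to y$, and let its arrowheads at $v_1,\dots,v_j$ be fixed. Then each $v_i\to y$ is fixed, and is visible in every equivalent MAG.

(c) Let $c,v_1,\dots,v_j,s,y$ be discriminating for $s$, with $v_j\leftrightarrow s\leftrightarrow y$, and let its arrowheads at $v_1,\dots,v_j$ be fixed. Then $v_j\leftrightarrow s$ and $s\leftrightarrow y$ are fixed.

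**Proof.** Part (a) is contained in Fact 2.

For (b), take an equivalent MAG, and suppose inductively that $v_1,\dots,v_{i-1}$ are parents of $y$ in it. The path $c,v_1,\dots,v_i,y$ is an unshielded triple if $i=1$, and is otherwise discriminating in both graphs. So $v_i$ is not a collider on it. Since the preceding edge has an arrowhead at $v_i$, the last edge is $v_i\to y$. The same path from $c$ makes it visible.

For (c), part (b) shows that the path is discriminating in every equivalent MAG, so $s$ is always a collider on it. The orientation $y\to s$ is impossible, because $v_j\to y$ and $v_j\leftrightarrow s$. ∎

### The constructions

To **append** a vertex $y$ with **excluded set** $M(y)$ is to add it as the last vertex, with an edge $x\to y$ from every earlier $x\notin M(y)$ and no other edges. A sequence of appended vertices is **separating** if, whenever $x<y$ are both appended, $M(y)$ contains a parent of $x$.

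Let $B_0$ be the graph on $1,\dots,5$ whose edges run from each of 1 and 2 to each of 3, 4 and 5.

**Lemma 4:**

(i) Append a separating sequence to $B_m$, where $m\ge5$, with every excluded set meeting $B_m$. Then every directed edge of the resulting graph is detectable.

(ii) Append a separating sequence to $B_0$, with every excluded set containing 1 and 2. Then every edge into an appended vertex is detectable.

In both cases, no equivalent graph has a bidirected edge between the endpoints of such an edge.

**Proof.** (i) No bidirected edge joins a vertex to an ancestor. Also, each vertex's bidirected edge to an earlier vertex, if there is one, leads to a vertex with no children up to that point in the order.

Consider a path with interior vertices between $a<b$. If it were inducing, the vertex next to $b$ would be a collider earlier than $b$, and so would be joined to $b$ by a bidirected edge. By the preceding remark, that vertex is an ancestor of neither endpoint. So the graph is a MAG.

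I now apply Lemma 3 repeatedly.

- By (a), the arrowheads at 2 on the path $1,2,3$ are fixed.
- By (b), with witnesses 1 and 3 respectively, $2\to4$ and $2\to5$ are fixed.
- By (c), applied to $1,2,3,4$ and to $3,2,1,5$, all four bidirected edges among $1,\dots,5$ are fixed.
- By (b), with witness 3, $4\to5$ is fixed.
- For $j=6,\dots,m$ in turn, use the bidirected path from 4 to $j$. By (b), all directed edges into $j$ are fixed. By (c), so is $(j-1)\leftrightarrow j$.

Take the appended vertices $y$ in order. A parent $x$ of $y$ in $B_m$ has as a witness the member of $M(y)$ nearest to it on the bidirected path. An appended parent $x$ has as a witness the parent of $x$ that lies in $M(y)$. In either case (b) applies.

So the graph is the only MAG in its equivalence class, and all its directed edges are visible. Lemma 2 completes the proof.

(ii) A directed acyclic graph is a MAG. The arrowheads at 3, 4 and 5 are fixed by (a). For an appended $y$, vertex 1 is a witness for any edge from 3, 4 or 5, and appended parents are handled as in (i). Hence in every equivalent MAG each appended vertex has the same parents, and all edges from them are visible. Apply Lemma 2. ∎

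Long separating sequences are produced by the following procedure. Its arguments are an integer $j\ge0$ and disjoint sets $C$ and $P=\{p_1,\dots,p_u\}$ of existing vertices.

> **Build$(j,C,P)$**
>
> A.) Append one vertex with excluded set $C$. If $j=0$, stop.
>
> B.) For $i=1,\dots,u$, run Build$(j-1,\ C\cup\{p_i\},\ P_i)$. Here $P_i$ consists of $p_1,\dots,p_{i-1}$ and all vertices appended so far by the present call and its subcalls.

**Lemma 5:** Build$(j,C,P)$ appends a separating sequence whose excluded sets contain $C$ and have at most $|C|+j$ members. If $j,u\ge1$, it appends at least $A_j(u)-u$ vertices. For $j\ge2$, these statements remain true if step A of the outermost call is skipped.

**Proof.** By induction, each excluded set contains $C$ and at most $j$ further vertices, each of which is in $P$ or was appended by the call.

Let $x<y$ be appended, and take the deepest call during which both were appended. Then $y$ belongs to its $i$th subcall for some $i$, while $x$ comes from step A or from an earlier subcall. The vertex $p_i$ belongs to $M(y)$, precedes $x$, and does not belong to $M(x)$. So it is a parent of $x$, and the sequence is separating.

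Let $g_j(u)$ be $u$ plus the number of vertices appended, and define $P_{u+1}$ as in step B. Then $g_0(u)=u+1$, and for $j\ge1$,
$$|P_1|=1,\qquad |P_{i+1}|=g_{j-1}(|P_i|)+1,\qquad g_j(u)=|P_{u+1}|.$$
So $g_1(u)=2u+1\ge A_1(u)$. For $j\ge2$ we have $|P_2|\ge2=A_j(1)$, even if the outermost step A is skipped. For $i\ge2$, induction on $j$ gives $|P_{i+1}|\ge A_{j-1}(|P_i|)$. Hence $|P_{u+1}|\ge A_j(u)$. ∎

### The length of a separating sequence

The next lemma shows that Build is nearly optimal. The potential in its proof is of a kind familiar from the study of controlled decreasing sequences (Ketonen and Solovay 1981; Figueira, Figueira, Schmitz and Schnoebelen 2011).

**Lemma 6:** Let $k\ge2$, and let $T$ contain all but at most $r$ members of $\{1,\dots,n\}$. For each $y\in T$, let $M(y)\subseteq\{1,\dots,n\}$ have at most $k$ members. Suppose that whenever $x<y$ are in $T$, some $c\le x$ belongs to $M(y)\setminus M(x)$. Then $n<A_k(r+4)$.

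**Proof.** We may assume that $T$ is nonempty. Let $t=\min T$, $R=\{1,\dots,t\}$ and $T'=T\setminus\{t\}$. Let $s$ be the number of members of $\{t+1,\dots,n\}$ outside $T$, so that $t+s\le r+1$. For every $y\in T'$, the set $M(y)$ meets $R$.

List $T'$ in increasing order. For $a\in R$, let $x_a$ be the first member of $T'$ with $a\in M(x_a)$. Insert $a$ into the list just before $x_a$, breaking ties arbitrarily, or at the end if there is no $x_a$. The list has $n-s$ entries.

*A forest on the list.* The roots are the members of $R$. Assign each $y\in T'$ to the last-listed member of $M(y)\cap R$. Arrange the vertices assigned to a root $a$ as follows.

If $x_a$ is assigned to $a$, make it a leaf below $a$. Give each of the other vertices $y$ a label $c\le x_a$ in $M(y)\setminus M(x_a)$, and divide them into parts by label. The least member $x$ of each part becomes a child of $a$. Give each remaining member $y$ of that part a new label $c\le x$ in $M(y)\setminus M(x)$. Divide again to obtain the children of $x$, and continue in this way.

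The successive labels of $y$ differ from each other and from $a$, because the set $M(x)$ used to choose a new label contains $a$ and all the earlier labels. They all belong to $M(y)$, so the depth is at most $k-1$. Children are listed after their parents.

The entry in position $i$ has at most $i+s+1$ children. Indeed, any label in $R$ used in the tree of $a$ is listed before $a$. So the labels available below an entry $x\in T'$ are among the first $i$ entries and the $s$ unlisted numbers. The labels available below a root $a$ are among the first $i-1$ entries, $x_a$, and the unlisted numbers, and $a$ may have one extra leaf.

*A potential.* For positive integers $x$, put $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{(x)}(x)$. These functions are increasing, and $x+1\le F_j(x)\le F_{j+1}(x)$.

Give an entry at depth $d$ the **rank** $k-1-d$. Process the entries in order, the one in position $i$ at time $\tau=i+s+2$. It has at most $\tau-1$ children. An unprocessed entry is **pending** if it is a root or its parent has been processed. Let $\Phi$ be obtained from the current time by applying $F_j$ once for each pending entry of rank $j$, lowest ranks first.

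I claim that $\Phi$ never increases. Processing an entry of rank 0 removes one $F_0$ and adds 1 to the time, which leaves $\Phi$ unchanged. Suppose that the entry has rank $j\ge1$, and that $e$ pending entries have lower rank. Before the step, these $e+1$ entries produce a value of at least $F_j(\tau+e)$. Afterwards, the pending entries of rank below $j$ produce at most
$$F_{j-1}^{(e+\tau-1)}(\tau+1)\ \le\ F_{j-1}^{(e+\tau)}(\tau)\ \le\ F_j(\tau+e).$$
The functions still to be applied are the same in both cases, so the claim follows.

Comparing the final and initial values of $\Phi$ gives
$$n+3\ \le\ F_{k-1}^{(t)}(s+3)\ \le\ F_{k-1}^{(t+s+2)}(1)\ \le\ F_{k-1}^{(r+3)}(1).$$

Finally, $2F_j(x)\le A_j(2x)$ for $j\ge1$. There is equality for $j=1$. Since $A_{j+1}(x)\ge2^x\ge2x$, the inductive step is
$$2F_{j+1}(x)\le A_j^{(x)}(2x)\le A_j^{(x)}(A_{j+1}(x))=A_{j+1}(2x).$$
Hence $2(n+3)\le A_{k-1}^{(r+3)}(2)=A_k(r+4)$. ∎

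### Proofs of the theorems

**Proof of Theorem 1.** For the construction, start with $B_m$ and run Build$(2,\emptyset,\{1,\dots,m\})$, skipping the outermost step A. By Lemma 5 the graph has at least $2^m\ge n$ vertices. Of the appended vertices, $m$ have excluded sets of size one and the rest have excluded sets of size two.

Keep all of the first kind and the earliest $n-2m$ of the second kind. No retained excluded set contains a discarded vertex, so the sequence is still separating. The deficits in $B_m$ are $0,1,2,\dots,2$ by Lemma 4(i), and the same lemma gives
$$D(G)=(2m-3)+m+2(n-2m)=2n-m-3.$$

For the lower bound, let $G$ be a MAG, numbered so that ancestors come first. Call the pairs counted by $D(G)$ **bad**. We may assume that there are at most $2n$ of them, and that exactly $m$ vertices are confounded. Let $q$ be the number of districts with at least two vertices. There are at least $m-q$ bidirected edges, and all are bad.

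*A reference vertex.* If $h$ vertices have at most one parent each, they span at least $\binom h2-h$ bad pairs. So there are $O(\sqrt n)$ such vertices. At most $4\sqrt n$ vertices lie in more than $\sqrt n$ bad pairs. Let $w$ be the first vertex of neither kind, which exists for large $n$. Call the children of $w$ **regular**. All but $O(\sqrt n)$ vertices are regular.

*Charges.* Charge the following bad pairs to each regular vertex $y$:

1. every bad directed edge into $y$;
2. every $\{c,y\}$ such that $c$ is a witness for $w\to y$;
3. if $y$ is unconfounded, every $\{c,y\}$ such that $c$ is an earlier non-neighbor of $y$ or a witness for any edge into $y$.

No bidirected edge is charged. I claim that no pair is charged to both of its members.

Suppose that $\{x,y\}$ is, with $x<y$. Then $x$ and $y$ are nonadjacent, and $y$ is a witness for an edge into $x$. The witnessing path begins with an edge into a parent $v$ of $x$. Since $v<y$, that edge is $y\leftrightarrow v$. So $y$ is confounded, and its charge comes from rule 2. That is, $x$ is a witness for $w\to y$.

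If $x$ were unconfounded, its witnessing path would begin with a directed edge into a parent of $y$. Then $v$ would be an ancestor of $y$, contradicting $y\leftrightarrow v$. So the charge to $x$ also comes from rule 2. Join the two witnessing paths at $w$ and cut out any repetitions. The result is an inducing path between $x$ and $y$, which is impossible. This proves the claim.

If $w\to y$ is visible, $y$ is charged at least one pair. If it is invisible, $y$ is charged at least two by Lemma 1, since $w$ has at least two parents. Call $y$ **cheap** if it is regular, unconfounded and charged exactly one pair. Let $b$ be the number of cheap vertices. Adding the bidirected edges to the charges gives
$$D(G)\ \ge\ (m-q)+m+2(n-m)-b-O(\sqrt n)\ =\ 2n-q-b-O(\sqrt n).\tag{1}$$

*Counting the cheap vertices.* Let $y$ be cheap. Then $w\to y$ has a witness $c(y)$. No other vertex is a witness for an edge into $y$ or an earlier non-neighbor of $y$, and no directed edge into $y$ is bad. By Lemma 1 we obtain:

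> (∗) If $x<y$ has a parent, then either $x=c(y)$, or $x\to y$ is an edge with witness $c(y)$.

If $x<y$ are both cheap, then $x$ has no bidirected edge, so by (∗) $c(y)$ is $x$ or a parent of $x$. Hence $c(y)\ne c(x)$.

Among the districts that contain a vertex with a parent, take the one whose last vertex is earliest, and let $z$ be that last vertex. A cheap vertex $y$ is itself such a district, so $y\ge z$. If $y>z$, then by (∗) $c(y)$ is a member of the chosen district or a parent of a member, and so $c(y)\le z$. Therefore $b\le z+1$.

Only $O(\sqrt n)$ districts meet $\{1,\dots,z\}$. Those that end before $z$ consist of parentless vertices, of which there are $O(\sqrt n)$. One ends at $z$. Each of the others contains an edge $u\leftrightarrow v$ with $u\le z<v$. Take two such edges $u\leftrightarrow v$ and $u'\leftrightarrow v'$ from different districts, with $u<u'$. The graph cannot contain $u\to u'\to v$, so one of $\{u,u'\}$ and $\{u',v\}$ is bad. There is thus a bad pair between any two of these districts, and so there are $O(\sqrt n)$ of them.

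It follows that $\{1,\dots,z\}$ contains $O(\sqrt n)$ unconfounded vertices and misses at least $2q-O(\sqrt n)$ confounded vertices. Hence
$$b+2q\le m+O(\sqrt n).$$
In particular, $q+b\le m+O(\sqrt n)$. Adding $b\le n-m$ to the displayed inequality gives $q+b\le n/2+O(\sqrt n)$. Substituting these two bounds in (1) proves the theorem. ∎

**Proof of Theorem 2.** For the upper bound on $n$, let $G$ be a MAG in which every deficit is at most $k$. Let $T$ consist of the unconfounded vertices numbered $2k+2$ or higher. Each has at least $k+1$ parents. For $y\in T$, let $M(y)$ be the set of earlier vertices that are not parents of $y$, so that $|M(y)|\le k$.

Let $x<y$ be in $T$. If $x\in M(y)$, then $x$ itself belongs to $M(y)\setminus M(x)$. Otherwise $x\to y$. This edge is visible, since Lemma 1 would otherwise give $y$ a deficit of at least $k+1$. As $x$ has no bidirected edge, the witness is a parent of $x$. It therefore precedes $x$ and belongs to $M(y)\setminus M(x)$. Lemma 6, with $r=m+2k+1$, gives $n<A_k(m+2k+5)$.

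For the converse, start with $B_m$ and run Build$(k,\emptyset,\{1,\dots,m\})$, skipping the outermost step A. Stop when the graph has $n$ vertices, which is possible by Lemma 5. Every excluded set meets $B_m$ and has at most $k$ members. By Lemma 4(i), every deficit is at most $k$. ∎

Corollary 1 follows from the definition of $\alpha_k$.

**Proof of Theorem 3.** Let $j=\alpha(n)$, so that $j\ge2$. Start with $B_0$, run Build$(j,\{1,2\},\{3,4,5\})$, and stop at $n$ vertices. This is possible by Lemma 5, since $A_j(3)\ge n$. No vertex is confounded. The first five vertices have deficits of at most 4, and by Lemma 4(ii) the others have deficits of at most $j+2$. So $\kappa(n)\le\alpha(n)+2$.

Now let $k=\kappa(n)$. Since $n\ge512=A_2(9)$, Theorem 2 with $m=0$ rules out deficit at most 2. So $k\ge3$, and the same theorem gives $n<A_k(2k+5)$.

For every $i$ we have $A_i(2)=4$, and hence $A_{i+1}(3)=A_i(4)$. For $i\ge2$ this is at least $2A_i(3)$. So $A_{k+1}(3)\ge2^{k+2}\ge2k+5$, and
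$$n<A_k(A_{k+1}(3))=A_{k+1}(4)=A_{k+2}(3).$$
Thus $\alpha(n)\le k+2$. ∎
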